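# The Price of the Parametric Component: Least Squares in Partially Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much the risk of least squares can grow when unconstrained linear features are added to a bounded convex class, in a well-specified model with standard Gaussian noise. Let $\mathcal R$ be the worst-case in-sample risk without the features. For every class and every design with at least $d$ distinct points, the largest risk that $d$ features can produce is of order $\mathcal R+d/n+\Delta$, where $\Delta$ is an explicit functional of the bias of the estimator without features. When $\Delta$ dominates, the leading constant is one, and a single feature with true coefficient zero attains it. The risk can therefore rise to at most order $\sqrt{\mathcal R}+d/n$. For the unit ball of a kernel bounded by one, it can rise to at most order $\mathcal R^{3/4}+d/n$. Both exponents are attained by an ordinary offset, also out of sample under random design. In particular, for each large $n$ there is a class with uniformly bounded entropy integral on which fitting an offset turns a $1/n$ risk into a $1/\sqrt n$ risk.

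## 1 INTRODUCTION

This paper studies least squares in the *partially linear model*

$$Y_i=\phi(X_i)^\top\theta+h(X_i)+\varepsilon_i,\qquad 1\le i\le n, \tag{1}$$

where $\theta\in\mathbb R^d$ is unconstrained and $h$ is constrained to a class $\mathcal H$. A kernel machine with an offset is the case $\phi\equiv1$.

Huang and Szepesvári [2014] proved a high-probability excess risk bound of order $1/\sqrt n$ for this estimator when $\mathcal H$ has a finite entropy integral. They do not require the two components to be identifiable. They observe that the parametric part increases their bound only modestly, and they leave faster rates, for example for convex well-specified models, to future work. The natural improvement would concern the risk itself: if least squares over $\mathcal H$ has worst-case risk $\mathcal R$, then $d$ more parameters should give $O(\mathcal R+d/n)$.

We show that this is false, and for Gaussian noise and in-sample risk we identify the missing term for every bounded convex class. The mechanism is as follows. Least squares is biased towards the part of $\mathcal H$ that fits noise best. This does little harm when that part is far from the regression function. A feature that is almost parallel to a chord of $\mathcal H$ brings the two ends of the chord close together, and the estimator then travels along it. We also give random design examples in which the feature is the offset and the loss is out of sample.

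The closest work concerns least squares over a single convex set. Birgé and Massart [1993] showed that it can be suboptimal. Chatterjee [2014] expressed its risk through local Gaussian widths, and we use his theorem. Prasadan and Neykov [2024] characterized its minimax optimality by a Lipschitz property of these widths. They also bounded its risk, up to logarithms, by the square root of the minimax risk over the same set. Kur et al. [2023] showed that suboptimality must come from bias. A recent preprint [arXiv:2612.35456] obtains lower bounds on the bias in convex and Lipschitz regression by comparing how well noise is fitted at two regression functions.

Our examples borrow their geometry from Chatterjee's cone and the ellipsoid of Zhang [2013]. Those are sets on which least squares already fails. Here it must work uniformly over the class and fail only after one parameter is added.

On the comparison of two constraint sets, Al-Ghattas [2026] showed that a smaller set can have larger risk. Positive results for partially linear models include Müller and van de Geer [2015], under an identifiability condition, and Bing and Wang [2026], for a penalized kernel estimator. To our knowledge, the cost of unconstrained features for constrained least squares has not been determined before.

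The main tool is a comparison between the local widths of $\mathcal H$ and those of the enlarged class. It must have leading constant one, because the risk is governed by differences of widths. We obtain it from a maximal inequality for random concave functions.

Section 2 gives the setting and Section 3 the results. The proofs are in the Appendix.

## 2 PROBLEM SETTING AND NOTATION

We observe $Y_i=f^*(X_i)+\varepsilon_i$. Write $\langle f,f'\rangle_n=\frac1n\sum_if(X_i)f'(X_i)$, let $\|\cdot\|_n$ be the associated norm, and put $L_n(f)=\frac1n\sum_i(Y_i-f(X_i))^2$. For i.i.d. inputs, let $\|f\|_2^2=\mathbb E f(X)^2$. The in-sample and out-of-sample excess risks of $f$ are $\|f-f^*\|_n^2$ and $\|f-f^*\|_2^2$.

Let $\mathcal G=\{\phi^\top\theta:\theta\in\mathbb R^d\}$. We denote minimizers of $L_n$ over $\mathcal H$ and over $\mathcal H+\mathcal G$ by $h_n$ and $f_n$. Given the design $X_{1:n}$, define

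$$\mathcal R(\mathcal H)=\sup_{f^*\in\mathcal H}\mathbb E\big[\|h_n-f^*\|_n^2\mid X_{1:n}\big],$$

and define $\mathcal R(\mathcal H+\mathcal G)$ in the same way, with $f_n$ and $f^*\in\mathcal H+\mathcal G$. The quantity of interest is

$$\mathcal R_d(\mathcal H)=\sup_{\dim\mathcal G\le d}\mathcal R(\mathcal H+\mathcal G).$$

For $h\in\mathcal H$, let $b_h=\mathbb E[h_n\mid X_{1:n}]-h$ be the bias at the design points when $f^*=h$. Set

$$\Delta(\mathcal H)=\sup_{h,h'\in\mathcal H}\langle b_h,\;h-h'\rangle_n\ \ge 0. \tag{2}$$

This involves only the estimator without features.

The entropy integral is $C_H=\int_0^\infty\sqrt{\log N(u)}\,du$, where $N(u)$ is the $u$-covering number of $\mathcal H$ in the norm $\max_i|h(X_i)|$. The letters $c,C$ denote positive universal constants that may change between occurrences, and $\asymp$ means equality up to such constants.

## 3 ASSUMPTIONS AND RESULTS

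### 3.1 Assumptions

**Assumption 3.1 (Noise).** The $\varepsilon_i$ are independent standard Gaussians, independent of the design.

**Assumption 3.2 (Convexity).** The set $\{h(X_{1:n}):h\in\mathcal H\}\subset\mathbb R^n$ is nonempty, convex and compact.

Both are in force throughout. Nothing is assumed about the position of $\mathcal G$ relative to $\mathcal H$.

### 3.2 Results

**Theorem 3.1.** *Fix a design and $d\ge1$. Write $\Delta=\Delta(\mathcal H)$ and $s=\mathcal R(\mathcal H)+d/n$. Then*

$$\big|\mathcal R_d(\mathcal H)-\Delta\big|\le C\big(\Delta^{3/4}s^{1/4}+s\big). \tag{3}$$

*The lower bound is attained with a single feature, depending on the class and the design, and with $f^*\in\mathcal H$. If the design has at least $d$ distinct points, then*

$$\mathcal R_d(\mathcal H)\asymp\mathcal R(\mathcal H)+\frac dn+\Delta(\mathcal H). \tag{4}$$

Thus the additive bound $O(s)$ holds for all choices of features exactly when $\Delta=O(s)$. When $s=o(\Delta)$, the worst risk is $(1+o(1))\Delta$, and one irrelevant feature does as much harm as $d$ features can.

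**Corollary 3.1.** *For every design and $d\ge1$,*

$$\mathcal R_d(\mathcal H)\le C\min\Big\{\sqrt{\mathcal R(\mathcal H)},\frac{C_H}{\sqrt n}\Big\}+\frac{Cd}n. \tag{5}$$

For kernel machines the answer can be read from the spectrum.

**Theorem 3.2.** *Let $\mathcal H$ be the unit ball of the reproducing kernel Hilbert space of a kernel $\kappa$ with $\kappa(x,x)\le1$. Fix a design with at least $d\ge1$ distinct points, and let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $(\kappa(X_i,X_j)/n)_{i,j}$. Then*

$$\mathcal R_d(\mathcal H)\asymp\frac dn+\min\Bigg\{\lambda_1,\ \min_{0\le k\le n}\Bigg(\frac kn+\sqrt{\frac1n\sum_{j>k}\lambda_j}\Bigg)\Bigg\}, \tag{6}$$

*and*

$$\mathcal R_d(\mathcal H)\le C\big(\mathcal R(\mathcal H)^{3/4}+d/n\big). \tag{7}$$

*Remark 3.1.* The inner minimum in (6) is the local Rademacher bound of Bartlett et al. [2005]. Without features it can overestimate the risk polynomially, even when capped at $\lambda_1$; Theorem 3.3(b) below gives an example. With one suitable feature, the capped bound is attained for every such kernel and every design.

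We next show that the loss requires neither an unusual feature nor a fixed design. Let $\mathcal G_0$ be the space of constants.

**Definition 1.** *An input distribution and a convex class $\mathcal H$ of functions bounded by $2$* exhibit the jump $r\to q$ *at sample size $n$ if the following hold for i.i.d. inputs.*

*(i) $\mathbb E\,\mathcal R(\mathcal H)\le Cr$. Also, $\mathbb E\|h_n-f^*\|_2^2\le Cr$ for every $f^*\in\mathcal H$ and every measurable choice of $h_n$.*

*(ii) For some $f^*\in\mathcal H$, with probability at least $1/2$, every minimizer $f_n$ over $\mathcal H+\mathcal G_0$ satisfies both $\|f_n-f^*\|_2^2\ge cq$ and $\|f_n-f^*\|_n^2\ge cq$.*

**Theorem 3.3.** *There is a universal constant $C_0$ such that the following hold.*

*(a) If $r\ge1/n$ and $C_0r\le q\le\sqrt r$, then some distribution and some class with $C_H\le C(1+q\sqrt n)$ exhibit the jump $r\to q$.*

*(b) If $n\ge C_0$ and $n^{-3/4}\le q\le n^{-1/2}$, then some distribution on $\mathbb R^{2n^3}$ and the unit ball of the Gaussian kernel $e^{-|x-x'|^2/2}$ exhibit the jump $q^{4/3}\to q$.*

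*(c) One fixed distribution and one fixed class with $C_H\le C$ exhibit the jump $\frac{\log n}n\to\frac1{\sqrt n\log n}$ for infinitely many $n$. The function $f^*$ in (ii) depends on $n$.*

*Remark 3.2 (The rate of Huang and Szepesvári).* Take $r=1/n$ and $q=1/\sqrt n$ in (a). The class is convex and has bounded entropy integral, the model is well specified, and the Gram matrix of the features is the number $1$. Least squares learns either component alone at rate $1/n$. Even under all these conditions, the rate $1/\sqrt n$ for the sum cannot be improved.

*Remark 3.3 (Sharpness).* The conditional probability of the event in (ii) is at least $1/4$ on a set of designs of probability at least $1/3$. By (i) and Markov's inequality, one of these designs has $\mathcal R(\mathcal H)\le4Cr$, and it also has $\mathcal R(\mathcal H+\mathcal G_0)\ge cq/4$. So the offset attains both terms of the minimum in (5), as well as the exponent in (7).

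*Remark 3.4 (Remedies).* To control the expected risk, Huang and Szepesvári suggest clipping or a ridge penalty of order $1/n$. These do not remove the present effect. In (a) and (c), property (ii) persists if $\theta^2/n$ is added to $L_n$, and also if the predictions are clipped to an interval. Yet the problem in (a) stays easy: projection onto a fixed two-dimensional space has in-sample risk at most $r+2/n$ throughout $\mathcal H+\mathcal G_0$.

## 4 CONCLUSIONS AND FUTURE WORK

Under Gaussian noise, the worst-case in-sample price of an unconstrained parametric component is $d/n+\Delta(\mathcal H)$, up to constants and the original risk. The second term does not depend on the number of features. It can be as large as the square root of the original risk, even for an offset.

The results concern the constrained estimator; we make no claim about estimators that penalize $h$. It remains open to find the analogue of Theorem 3.1 for out-of-sample risk, and for other losses such as the hinge loss.

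## References

O. Al-Ghattas. Risk reversal for least squares estimators under nested convex constraints. arXiv:2601.16041, 2026.

P.L. Bartlett, O. Bousquet, and S. Mendelson. Local Rademacher complexities. *Annals of Statistics*, 33(4), 2005.

X. Bing and C. Wang. Adaptive kernel ridge regression with linear structure: Sharp oracle inequalities and minimax optimality. arXiv:2605.11806, 2026.

L. Birgé and P. Massart. Rates of convergence for minimum contrast estimators. *Probability Theory and Related Fields*, 97, 1993.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

D. Carmon, R. Livni, and A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. In *AISTATS*, 2024.

S. Chatterjee. A new perspective on least squares under convex constraint. *Annals of Statistics*, 42(6), 2014.

R. Huang and Cs. Szepesvári. A finite-sample generalization bound for semiparametric regression: Partially linear models. In *AISTATS*, 2014.

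G. Kur, E. Putterman, and A. Rakhlin. On the variance, admissibility, and stability of empirical risk minimization. arXiv:2305.18508, 2023.

P. Müller and S. van de Geer. The partial linear model in high dimensions. *Scandinavian Journal of Statistics*, 42, 2015.

A. Prasadan and M. Neykov. Some facts about the optimality of the LSE in the Gaussian sequence model with convex constraint. arXiv:2406.05911, 2024.

Risk and bias of least squares in convex and Lipschitz regression. Preprint, arXiv:2612.35456, 2026.

L. Zhang. Nearly optimal minimax estimator for high-dimensional sparse linear regression. *Annals of Statistics*, 41(4), 2013.

## A Appendix

After some preliminaries, we derive Corollary 3.1 and Theorem 3.2 from Theorem 3.1. We then prove Theorem 3.1, and finally construct the examples. We use the Gaussian Poincaré and concentration inequalities, the Efron–Stein inequality and Dudley's bound in their standard forms [Boucheron et al., 2013].

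In Appendices A–C the design is fixed. Let $E\subset\mathbb R^n$ be the space of all vectors $f(X_{1:n})$. Its dimension $m\le n$ is the number of distinct inputs, and every subspace of $E$ is generated by some features. Least squares depends on the noise only through its projection onto $E$, which we again call $\varepsilon$.

We use the unnormalized Euclidean norm $|\cdot|$ on $E$, and put

$$K=\mathcal H(X_{1:n}),\qquad R=n\mathcal R(\mathcal H),\qquad D=n\Delta(\mathcal H).$$

Let $\pi_K$ be the projection onto $K$. Define

$$e_x=\pi_K(x+\varepsilon)-x,\qquad b(x)=\mathbb Ee_x,\qquad w_x(t)=\mathbb E\max_{z\in K,\,|z-x|\le t}\langle\varepsilon,z-x\rangle,$$

$$G_x=2\langle\varepsilon,e_x\rangle-|e_x|^2=|\varepsilon|^2-\operatorname{dist}(x+\varepsilon,K)^2,\qquad\Psi(x)=\mathbb EG_x.$$

Thus $\Psi(x)$ is the expected amount by which the fit beats the truth $x$ on the training data. By continuity and compactness, $D=\max_{x,y\in K}\langle b(x),x-y\rangle$.

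**Lemma A.1.** *For $x,y\in K$:*

*(i) $\Psi(y)\le\Psi(x)+2\langle b(x),y-x\rangle$, and $|b(x)|\le\sqrt R$.*

*(ii) $\mathbb E|e_x|^2\le\Psi(x)\le m$. Consequently $R\le\max_K\Psi$ and $2D\le\max_K\Psi$.*

*(iii) $2w_x(t)\le\Psi(x)+2t\sqrt R$ for all $t\ge0$.*

*(iv) $2w_x(t)\ge\Psi(x)-4t$ if $t>0$ and $t^2\ge2R$.*

*Proof.* The function $\operatorname{dist}(\cdot,K)^2$ is convex, with gradient $2(z-\pi_Kz)$ at $z$. Hence $\Psi$ is concave with gradient $2b$. Together with Jensen's inequality this gives (i).

The projection satisfies

$$\langle\varepsilon-e_x,\;z-x-e_x\rangle\le0\qquad(z\in K), \tag{8}$$

which rearranges to

$$2\langle\varepsilon,z-x\rangle\le G_x-|e_x|^2+2\langle e_x,z-x\rangle.$$

This proves (iii). With $z=x$ it gives $|e_x|^2\le G_x$, and clearly $G_x\le|\varepsilon|^2$. By (i), $2\langle b(x),x-y\rangle\le\Psi(x)-\Psi(y)\le\Psi(x)$. This proves (ii).

For (iv), let $U=G_x-2\max_{z\in K,|z-x|\le t}\langle\varepsilon,z-x\rangle$. Then $U\le0$ when $|e_x|\le t$, an event of probability at least $1/2$. Cantelli's inequality therefore gives $\mathbb EU\le\sqrt{\operatorname{Var}U}$. The gradient of $G_x$ in $\varepsilon$ is $2e_x$, and the maximum is $t$-Lipschitz in $\varepsilon$. By the Poincaré inequality, $\sqrt{\operatorname{Var}U}\le2\sqrt R+2t\le4t$. ∎

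We also use the following result.

**Theorem A.2** (Chatterjee [2014], Theorem 1.1 and Corollary 1.2)**.** *Let $K'\subset E$ be closed and convex, let $\mu\in K'$, and put*

$$u(t)=\mathbb E\max_{z\in K',\,|z-\mu|\le t}\langle\varepsilon,z-\mu\rangle.$$

*Then $2u(t)-t^2$ has a unique maximizer $\tau\ge0$, and*

$$\big|\mathbb E|\pi_{K'}(\mu+\varepsilon)-\mu|^2-\tau^2\big|\le C(1+\tau^{3/2}).$$

## B The Proofs of Corollary 3.1 and Theorem 3.2

*Proof of Corollary 3.1.* By (3), $n\mathcal R_d(\mathcal H)\le C(D+R+d)$. Lemma A.1(ii) and the definition of $\Psi$ give

$$D+R\le3\max_{x\in K}\mathbb E\langle\varepsilon,e_x\rangle.$$

By Cauchy–Schwarz, $\mathbb E\langle\varepsilon,e_x\rangle\le\sqrt{nR}$. By Dudley's bound, $\mathbb E\langle\varepsilon,e_x\rangle\le\mathbb E\max_{z\in K}\langle\varepsilon,z\rangle\le C\sqrt n\,C_H$. Divide by $n$. ∎

*Proof of Theorem 3.2.* The set $K$ is a centered ellipsoid with semi-axes $a_j=\sqrt{n\lambda_j}$, and $a_1\le\sqrt n$. Use its axes as coordinates. By symmetry and concavity, $\Psi_0:=\Psi(0)$ is the maximum of $\Psi$. Put

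$$Q=\min(a_1^2,\Psi_0),\qquad\sigma^2=R+1.$$

Lemma A.1(ii) and $\operatorname{diam}K=2a_1$ give $R,D\le4Q$. We claim that

$$Q\le C(D+\sigma^2),\qquad Q\le C\big(\sigma^2+\sigma^{3/2}a_1^{1/2}\big). \tag{9}$$

Both are clear if $a_1<32\sigma$, so assume $\delta:=2\sigma/a_1\le1/16$. Let $x_\alpha=((1-\alpha)a_1,0,\dots,0)$ for $0\le\alpha\le1/2$. Write $z^\perp$ for $z$ with its first coordinate set to zero.

If $z\in K$ and $|z|\le2\sigma$, then $x_\alpha+\sqrt\alpha\,z^\perp\in K$, because $(1-\alpha)^2+\alpha\le1$. Hence

$$w_{x_\alpha}(2\sigma)\ge\sqrt\alpha\,\big(w_0(2\sigma)-2\sigma\big).$$

Conversely, if $z\in K$ and $|z-x_\alpha|\le2\sigma$, then $z_1\ge(1-\alpha-\delta)a_1\ge0$. So $z^\perp\in\eta K$ with $\eta=\sqrt{2(\alpha+\delta)}$. By Lemma A.1(iii),

$$w_{x_\alpha}(2\sigma)\le2\sigma+\eta\,w_0(2\sigma/\eta)\le\eta\Psi_0/2+4\sigma^2.$$

Lemma A.1(iii) and (iv) give $|2w_x(2\sigma)-\Psi(x)|\le8\sigma^2$ on $K$. Therefore

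$$\sqrt\alpha\,\Psi_0-C\sigma^2\le\Psi(x_\alpha)\le\sqrt{2(\alpha+\delta)}\,\Psi_0+C\sigma^2. \tag{10}$$

For $x=x_{1/16}$ we have $-x=15(x-x_0)$. Lemma A.1(i) and (10) give

$$\Psi_0\le\Psi(x)+30D\le\Psi_0/2+C\sigma^2+30D,$$

which proves the first part of (9). They also give

$$\sqrt{2\delta}\,\Psi_0-C\sigma^2\le\Psi(x_{8\delta})-\Psi(x_0)\le16\delta a_1\sigma=32\sigma^2,$$

which proves the second part.

By (4), we now have $n\mathcal R_d(\mathcal H)\asymp d+Q$. If $a_1\le1$, then $Q\le1$ and (7) follows. Otherwise $K$ contains two points at distance one, so $R\ge c$ by the two-point testing bound. Then $\sigma^2\le CR$. Together with $R\le n$, (9) gives $Q\le CR^{3/4}n^{1/4}$, which proves (7).

For (6), let $T_k=\sum_{j>k}a_j^2$. It suffices to show

$$1+\Psi_0\asymp1+\min_k\big(k+\sqrt{T_k}\big). \tag{11}$$

Recall that $G_0=\max_{z\in K}(2\langle\varepsilon,z\rangle-|z|^2)$. Put $Z_k=(\sum_{j>k}a_j^2\varepsilon_j^2)^{1/2}$. By Jensen's inequality, $\sqrt{2T_k/\pi}\le\mathbb EZ_k\le\sqrt{T_k}$. For every $k$ we have $G_0\le\sum_{j\le k}\varepsilon_j^2+2Z_k$, which gives the upper bound in (11).

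For the lower bound, let $k$ be the largest index with $a_k^2\ge k$, or zero if there is none. The vector $(\operatorname{sign}\varepsilon_1,\dots,\operatorname{sign}\varepsilon_k,0,\dots,0)$ lies in $K$, so $\Psi_0\ge(2\sqrt{2/\pi}-1)k\ge k/2$. Some point of $K$ supported on the coordinates $j>k$ has inner product $Z_k$ with $\varepsilon$, and its squared norm is at most $k+1$. So $\Psi_0\ge\sqrt{T_k}-k-1$. These two inequalities prove (11). ∎

## C The Proof of Theorem 3.1

### C.1 Maxima of Random Concave Functions

The next lemma has constant one in its main term and no logarithm. Its change of variables is a familiar device for log-concave functions. Carmon et al. [2024] use convexity for a related purpose, to obtain a bound linear in the dimension in stochastic convex optimization.

**Lemma C.1.** *Let $S$ be a nonempty compact convex set of dimension at most $d\ge1$. Let $F(s,\varepsilon)$ be jointly measurable, concave in $s\in S$ and $t$-Lipschitz in $\varepsilon$, with $F(s,0)=0$. Then*

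$$\mathbb E\sup_sF(s,\varepsilon)\le\sup_s\mathbb EF(s,\varepsilon)+3t\sqrt d.$$

*Proof.* We may assume that $t>0$ and that $S$ is not a point. All integrals are over $S$, with respect to Lebesgue measure on its affine hull. Fix $\gamma>0$ and $s_0\in S$. Restricting the integral to $(s_0+S)/2$ and using concavity,

$$\int e^{2\gamma F}\ge2^{-d}\int e^{2\gamma F((s_0+s)/2)}\,ds\ge2^{-d}e^{\gamma F(s_0)}\int e^{\gamma F}.$$

Thus

$$\gamma\sup F\le d\log2+\log\int e^{2\gamma F}-\log\int e^{\gamma F}. \tag{12}$$

Let $\bar F=\mathbb EF$. Gaussian concentration gives $\mathbb Ee^{2\gamma F(s)}\le e^{2\gamma\bar F(s)+2\gamma^2t^2}$. Hence

$$\mathbb E\log\int e^{2\gamma F}\le2\gamma^2t^2+\gamma\sup\bar F+\log\int e^{\gamma\bar F}.$$

The map $F\mapsto\log\int e^{\gamma F}$ is convex, so $\mathbb E\log\int e^{\gamma F}\ge\log\int e^{\gamma\bar F}$. Taking expectations in (12),

$$\mathbb E\sup F\le\sup\bar F+\frac{d\log2}\gamma+2\gamma t^2.$$

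Choose $\gamma=\sqrt d/t$. ∎

### C.2 Comparison of Local Widths

Fix a subspace $V\subset E$ of dimension at most $d$, and let $P$ be the projection onto $V^\perp$. The set $K+V$ is closed and convex. The risk of projecting onto it is unchanged when the truth is translated by an element of $V$, so it suffices to consider a truth $\mu\in K$.

Let $u$ and $\tau$ be as in Theorem A.2 for $K'=K+V$. Put $\sigma=\sqrt{R+d}\ge1$ and

$$A_t=\{x\in K:|P(x-\mu)|\le t\},\qquad\omega(t)=\max_{x\in A_t}\Psi(x).$$

**Lemma C.2.** *For all $t\ge0$,*

$$\tau^2-t^2\le\omega(\tau)-\omega(t)+12\sigma(\tau+t+\sigma). \tag{13}$$

*Proof.* We first show that, for all $t\ge0$,

$$2u(t)\le\omega(t)+9t\sigma,\qquad2u(t+2\sigma)\ge\omega(t)-8\sigma. \tag{14}$$

For $s\in S=(I-P)A_t$, define

$$F(s,\varepsilon)=\max\{\langle\varepsilon,P(x-\mu)\rangle:x\in A_t,\ (I-P)x=s\}.$$

Since $A_t$ is convex, $F$ is concave in $s$. It is $t$-Lipschitz in $\varepsilon$, and it is upper semicontinuous, hence measurable. Splitting $z-\mu$ into its components in $V$ and $V^\perp$ gives

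$$u(t)\le t\sqrt d+\mathbb E\sup_sF(s,\varepsilon).$$

Two points $x,x'$ of $A_t$ over the same $s$ satisfy $x-x'=P(x-x')$, so $|x-x'|\le2t$. Fixing such an $x'$ and using Lemma A.1(iii),

$$2\mathbb EF(s,\varepsilon)\le2w_{x'}(2t)\le\omega(t)+4t\sqrt R.$$

Lemma C.1 now gives $2u(t)\le\omega(t)+4t\sqrt R+8t\sqrt d\le\omega(t)+9t\sigma$.

For the second inequality in (14), let $x$ attain $\omega(t)$. Translate the set $\{z\in K:|z-x|\le2\sigma\}$ by $-(I-P)(x-\mu)\in V$. The result lies in $K+V$, within distance $t+2\sigma$ of $\mu$. Translation does not change a Gaussian width, so $u(t+2\sigma)\ge w_x(2\sigma)$. Now apply Lemma A.1(iv).

Finally, by (14) and the definition of $\tau$,

$$\omega(\tau)+9\tau\sigma-\tau^2\ge2u(\tau)-\tau^2\ge\omega(t)-8\sigma-(t+2\sigma)^2.$$

Since $\sigma\ge1$, this implies (13). ∎

### C.3 The Upper Bound

Let $t>\sqrt D$ and suppose $\tau>t$. Let $x$ attain $\omega(\tau)$, and put $x'=\mu+(t/\tau)(x-\mu)\in A_t$. Then $x-x'=(\tau/t-1)(x'-\mu)$. By Lemma A.1(i) and the definition of $D$,

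$$\omega(\tau)\le\Psi(x')+2(\tau/t-1)D\le\omega(t)+2t(\tau-t).$$

Substituting in (13) gives $(\tau-t)^2\le12\sigma(\tau+t+\sigma)$. Hence $\tau\le t+C(\sqrt{t\sigma}+\sigma)$, which also holds if $\tau\le t$. Letting $t\downarrow\sqrt D$,

$$\tau\le\sqrt D+C\big(D^{1/4}\sigma^{1/2}+\sigma\big). \tag{15}$$

By Theorem A.2, the risk at $\mu$ is at most $D+C(D^{3/4}\sigma^{1/2}+\sigma^2)$. This holds for all $\mu$ and $V$. Dividing by $n$ gives the upper bound in (3).

### C.4 The Lower Bound

It suffices to take $d=1$, so that $\sigma^2=R+1$. Put $t=\sqrt D$. If $t<8\sigma$, the lower bound in (3) is trivial for large $C$, so assume $t\ge8\sigma$. Choose $\mu,\nu\in K$ with

$$\langle b(\nu),\nu-\mu\rangle=t^2.$$

The feature will be the chord $\nu-\mu$, tilted in a direction in which $K$ is thin.

*A thin direction.* Let $y=(\mu+\nu)/2$. By Lemma A.1(ii), $m\ge2t^2\ge128$. Markov's and Chebyshev's inequalities give

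$$\mathbb P(|e_y|\le2\sigma)\ge3/4,\qquad\mathbb P(|\varepsilon|^2\ge m/2)\ge1-8/m.$$

Fix one noise vector for which both events occur. For it, $|\varepsilon|\ge t>|e_y|$, so we can define the deterministic unit vector $\zeta=(\varepsilon-e_y)/|\varepsilon-e_y|$. By (8), $\langle\zeta,x-y\rangle\le2\sigma$ for all $x\in K$. Applying this also at $x=\mu$ and $x=\nu$, we obtain

$$|\langle\zeta,\nu-\mu\rangle|\le4\sigma,\qquad\langle\zeta,x-\mu\rangle\le4\sigma\quad(x\in K). \tag{16}$$

*The feature.* Let

$$v=\nu-\mu+t\zeta,\qquad V=\operatorname{span}(v),$$

and let the truth be $\mu$. Then

$$\langle\zeta,v\rangle\ge t-4\sigma>0,\qquad0<t^2-t\sigma\le\langle b(\nu),v\rangle\le t^2+t\sigma. \tag{17}$$

Moreover $|P(\nu-\mu)|=t|P\zeta|\le t$, so $\omega(t)\ge\Psi(\nu)$.

*The risk.* Suppose $\tau\le t$, and let $x$ attain $\omega(\tau)$. Write $x-\mu=\theta v+z$ with $|z|\le\tau$. Taking the inner product with $\zeta$ and using (16) and (17),

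$$\theta\le\frac{\tau+4\sigma}{t-4\sigma}.$$

Lemma A.1(i) at $\nu$, together with (17), gives

$$\begin{aligned}\omega(\tau)&\le\Psi(\nu)-2t^2+2\theta\langle b(\nu),v\rangle+2\sigma\tau\\&\le\omega(t)-2t^2+2t(\tau+4\sigma)\frac{t+\sigma}{t-4\sigma}+2\sigma t\\&\le\omega(t)+2t(\tau-t)+Ct\sigma.\end{aligned}$$

The last step uses $(t+\sigma)/(t-4\sigma)\le1+10\sigma/t$. Substituting in (13) gives $(t-\tau)^2\le Ct\sigma$.

So in every case $\tau\ge t-C\sqrt{t\sigma}$, and therefore $\tau^2\ge t^2-Ct^{3/2}\sigma^{1/2}$. Also $\tau\le Ct$ by (15). By Theorem A.2, the risk at $\mu$ is at least $D-CD^{3/4}\sigma^{1/2}$. This proves (3).

For (4), taking $V=\{0\}$ shows $\mathcal R_d(\mathcal H)\ge\mathcal R(\mathcal H)$. Taking any $V$ of dimension $d$ shows $\mathcal R_d(\mathcal H)\ge d/n$, because the $V$-component of the error is that of $\varepsilon$. Combine these with (3) and the inequality $C\Delta^{3/4}s^{1/4}\le\Delta/2+C's$. ∎

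## D The Proof of Theorem 3.3

We return to the normalized norms and the original noise vector. Both constructions use the following deterministic lemma.

**Lemma D.1.** *Let $S$ be a linear space of functions containing $f^*$ and $s_0$, and let $\xi$ be the $\|\cdot\|_n$-norm of the projection of the noise onto $S(X_{1:n})$. Let $Z$ be a set of functions with $\|z\|_n\le B$, and put $W=\sup_{z\in Z}\langle\varepsilon,z\rangle_n$. If $f\in S+\eta Z$ with $0\le\eta\le1$, and $L_n(f)\le\inf_{z\in Z}L_n(s_0+z)+\gamma$, then*

$$2(1-\eta)W\le3\big(\xi^2+B^2+\|s_0-f^*\|_n^2\big)+\gamma.$$

*Proof.* Put $\Gamma(f)=L_n(f^*)-L_n(f)=2\langle\varepsilon,f-f^*\rangle_n-\|f-f^*\|_n^2$. Write $f=s+\eta z$, and let $\ell=\|s-f^*\|_n$ and $\ell_0=\|s_0-f^*\|_n$. Then

$$\Gamma(f)\le2\xi\ell+2\eta W-\ell^2/2+B^2\le2\xi^2+B^2+2\eta W,$$

$$\sup_{z\in Z}\Gamma(s_0+z)\ge2W-2\xi\ell_0-2\ell_0^2-2B^2\ge2W-\xi^2-3\ell_0^2-2B^2.$$

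By assumption $\sup_z\Gamma(s_0+z)\le\Gamma(f)+\gamma$, which gives the claim. ∎

### D.1 Parts (a) and (c)

Let $X$ take the value $x\in\mathbb Z$ with probability $p_x$, where $p_0\ge1/2$. Write $\hat p_x$ for the empirical frequencies. Given heights $\beta_x\in[0,1]$, let $\mathcal H$ consist of the functions with $a:=h(0)\in[0,1]$ and

$$|h(x)-a|\le a\beta_x\quad(x<0),\qquad|h(x)-a|\le(1-a)\beta_x\quad(x>0).$$

This class is bounded by $2$ and satisfies Assumption 3.2. Without an offset, the observations at $0$ determine $a$. With an offset they do not.

For $n\ge2$ and an integer $k\ge0$, put

$$\rho=\sum_{x\le k}\min\Big(p_x,\frac1n\Big)+\sum_{x>k}p_x\beta_x^2,\qquad\bar w=\sum_{x>k}\beta_x\min\Big(p_x,\sqrt{\frac{p_x}n}\Big).$$

Note that $\rho\ge1/n$.

**Proposition D.2.** *Let $j<0$ and $q_0=p_j\beta_j^2$. If $q_0\ge100/n$ and $q_0+\rho\le\bar w/50$, then the distribution and the class exhibit the jump $\rho\to q_0$. Property (ii) persists with a penalty $\gamma\theta^2$ on the offset, for $0\le\gamma\le q_0$, and after clipping.*

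*Proof.* Let $S$ be the space of functions that are constant on $\{0\}\cup\{x>k\}$. Let $Z$ consist of the functions that vanish for $x\le k$ and satisfy $|z(x)|\le\beta_x$ for $x>k$. Each $h\in\mathcal H$ can be written as $s+(1-a)z$, with $s\in S$, $s(0)=a$ and $z\in Z$. Take $\xi$ and $W$ as in Lemma D.1, and let $B^2=\sum_{x>k}\hat p_x\beta_x^2$.

The dimension of $S(X_{1:n})$ is at most one plus the number of distinct sampled points $x\le k$ with $x\ne0$. Hence

$$\mathbb E(\xi^2+B^2)\le\rho. \tag{18}$$

Chebyshev's inequality gives

$$\mathbb P(\hat p_0<1/4)\le\frac4n,\qquad\mathbb P(\hat p_x<p_x/2)\le\frac4{np_x}. \tag{19}$$

*Without the offset.* Write $f^*=s+(1-a)z$ and $h_n=\hat s+(1-\hat a)\hat z$, and let $e=h_n-f^*$. The function $s+(1-a)\hat z$ belongs to $\mathcal H$. Comparing its empirical loss with that of $h_n$,

$$\|e\|_n^2\le4B^2+2\xi\big(\|e\|_n+2B\big)+2|\hat a-a|\,\|\varepsilon\|_nB.$$

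If $\hat p_0\ge1/4$, then $|\hat a-a|=|e(0)|\le2\|e\|_n$. In all cases $|e|\le4$. Therefore

$$\|e\|_n^2\le C\big(\xi^2+B^2+B^2\|\varepsilon\|_n^2\big)+16\cdot\mathbf 1\{\hat p_0<1/4\}.$$

The right side does not depend on $f^*$, and its expectation is at most $C\rho$. Thus $\mathbb E\mathcal R(\mathcal H)\le C\rho$.

For $x>k$ we have $|e(x)|\le|e(0)|+2\beta_x$, and these points have total mass at most $p_0$. So

$$\|e\|_2^2\le3\sum_{x\le k}p_xe(x)^2+8\rho\le6\|e\|_n^2+48\sum_{x\le k}p_x\mathbf 1\{\hat p_x<p_x/2\}+8\rho.$$

By (19), the expectation is at most $C\rho$. This proves (i).

*With the offset.* Let $f^*=1+\beta_j\mathbf 1_{\{j\}}$, which lies in $\mathcal H\cap S$. Write a minimizer, possibly penalized, as $f_n=\theta+\hat h$, and put $\hat a=\hat h(0)$. Then $f_n\in S+(1-\hat a)Z$. Since $Z\subset\mathcal H$, the functions in $1+Z$ are competitors, with penalty $\gamma$. Lemma D.1 gives

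$$2\hat aW\le T:=3\big(\xi^2+B^2+\hat p_j\beta_j^2\big)+\gamma. \tag{20}$$

By (18), $\mathbb ET\le4\bar w/50$. So $\mathbb P(T>\bar w/4)\le0.32$.

Next,

$$W=\frac1n\sum_{x>k}\beta_x\Big|\sum_{i:X_i=x}\varepsilon_i\Big|.$$

For a binomial variable $N$ with mean $\lambda$, Hölder's inequality gives $\mathbb E\sqrt N\ge(\mathbb EN)^{3/2}/(\mathbb EN^2)^{1/2}\ge\lambda/\sqrt{1+\lambda}$. Hence $\mathbb EW\ge\bar w/\sqrt\pi\ge\bar w/2$.

Deleting the $i$th term changes $W$ by at most $\beta_{X_i}|\varepsilon_i|\mathbf 1\{X_i>k\}/n$. By the Efron–Stein inequality, $\operatorname{Var}W\le\rho/n\le\rho^2$. So $\mathbb P(W<\bar w/4)\le16/50^2<0.01$.

By (19) and $p_j\ge q_0\ge100/n$, both $\hat p_0\ge1/4$ and $\hat p_j\ge p_j/2$ hold outside an event of probability $0.08$. With probability more than $1/2$, none of these exceptional events occurs, and then (20) gives $\hat a\le1/2$. Consequently

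$$|f_n(j)-f_n(0)|\le\beta_j/2,$$

an inequality that clipping preserves. Since $f^*(j)-f^*(0)=\beta_j$, the squared errors at $0$ and $j$ sum to at least $\beta_j^2/8$. Thus $\|f_n-f^*\|_2^2\ge q_0/8$ and $\|f_n-f^*\|_n^2\ge q_0/16$. ∎

To bound the entropy, note that $h-h(0)$ lies in the box $\prod_{x\ne0}[-\beta_x,\beta_x]$. Suppose the points of positive height form blocks, and block $i$ has $M_i$ points of height $\beta^{(i)}$. Covering each coordinate separately, and using subadditivity of the square root, gives

$$C_H\le C\Big(1+\sum_i\beta^{(i)}\sqrt{M_i}\Big). \tag{21}$$

In the two applications below, the remaining mass is placed at $0$. All other unspecified masses and heights are zero.

*Proof of (a).* Let $M=\lceil nq^2/r\rceil\le n$. Give each of $1,\dots,M$ mass $1/(4M)$ and height $\sqrt r$. Give $j=-1$ mass $q/400$ and height $1$. With $k=0$,

$$\rho\le3r,\qquad\bar w\ge q/4,\qquad q_0=q/400.$$

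Proposition D.2 applies if $C_0\ge40000$, and (21) gives $C_H\le C(1+q\sqrt n)$.

Every member of $\mathcal H+\mathcal G_0$ is uniformly within $\sqrt r$ of the span of $1$ and $\mathbf 1_{\{-1\}}$. This proves the last claim of Remark 3.4. ∎

*Proof of (c).* Let $n_1=16$ and $n_{i+1}=2^{n_i}$. Split the positive integers into consecutive blocks of sizes $n_i$. Spread mass $2^{-i}/4$ uniformly over block $i$, and give its points height $2^{-i}n_i^{-1/2}$. Give the point $-i$ mass $n_i^{-1/2}/400$ and height $2^{-i}$. By (21), $C_H\le C$.

At $n=n_i$, take $k=n_1+\dots+n_{i-1}$ and $j=-i$. Then

$$\rho\le\frac{k+i+2}n+\sum_{l>i}n_l^{-1/2}\le\frac{C\log n}n,\qquad\bar w\ge\frac{4^{-i}}{4\sqrt n},\qquad q_0=\frac{4^{-i}}{400\sqrt n}.$$

Since $4^i\le C\log n_i$, Proposition D.2 applies for all large $i$ and gives the stated jump. ∎

### D.2 Part (b)

Let $M=n^3$ and $p=q/48$. The distribution is supported on $2M$ points $x_l$, one on each coordinate axis of $\mathbb R^{2M}$. Let $\varphi=\kappa(0,\cdot)$, which belongs to $\mathcal H$. Choose the distances from the origin so that:

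- $M$ *near* points have $1-\varphi^2=nq^2/4$ and share mass $1-p$ equally;
- $M$ *far* points have $\varphi=1/2$ and share mass $p$ equally.

On the near points $\varphi\ge\sqrt3/2$.

Distinct support points are orthogonal, so $\kappa(x_l,x_{l'})=\varphi(x_l)\varphi(x_{l'})$ for $l\ne l'$. The kernel matrix on the support is therefore $\varphi\varphi^\top+\operatorname{diag}(1-\varphi^2)$. It follows that the restriction of $\mathcal H$ to the support is

$$\big\{\alpha\varphi+\sqrt{1-\alpha^2}\,z:|\alpha|\le1,\ z\in Z\big\},\qquad Z=\Big\{z:\sum_l\frac{z(x_l)^2}{1-\varphi(x_l)^2}\le1\Big\}.$$

Let $\mathcal E$ be the event that the inputs are distinct and that the fraction of far points lies in $[p/2,2p]$. Since $np\ge n^{1/4}/48$, a union bound and Chernoff's bound give

$$\mathbb P(\mathcal E^c)\le n^2/M+2e^{-np/8}\le C/n.$$

On $\mathcal E$, every $z\in Z$ has $\|z\|_n,\|z\|_2\le n^{-1/2}$. Moreover $W=\sup_{z\in Z}\langle\varepsilon,z\rangle_n$ satisfies

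$$W^2=\frac1{n^2}\sum_i\big(1-\varphi(X_i)^2\big)\varepsilon_i^2,\qquad\mathbb E[W^2\mid X_{1:n}]\le\frac{q^2}4+\frac{2p}n\le q^2. \tag{22}$$

*Without the offset.* Let $f^*$ and $h_n$ have parameters $(\alpha,z)$ and $(\hat\alpha,\hat z)$, and put $A=|\hat\alpha-\alpha|$. Compare $h_n$ with the function having parameters $(\alpha,\hat z)$. Since $|\sqrt{1-\hat\alpha^2}-\sqrt{1-\alpha^2}|\le\sqrt{2A}$, on $\mathcal E$ we get

$$\|h_n-f^*\|_n^2\le\frac4n+2A|\langle\varepsilon,\varphi\rangle_n|+2\sqrt{2A}\,W.$$

Also $\|h_n-f^*\|_n\ge A/2-2/\sqrt n$, because $\varphi\ge1/2$. Young's inequality gives

$$A^2\le C\big(1/n+\langle\varepsilon,\varphi\rangle_n^2+W^{4/3}\big).$$

The right side does not depend on $f^*$. By (22) and $q^{4/3}\ge1/n$, its conditional expectation is at most $Cq^{4/3}$. Both norms of $h_n-f^*$ are at most $A+2/\sqrt n$ on $\mathcal E$, and at most $2$ otherwise. This proves (i).

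*With the offset.* Let $f^*=\varphi$ and $S=\operatorname{span}(1,\varphi)$. Let $s_0$ be the constant equal to the value of $\varphi$ on the near points. On $\mathcal E$, $\|s_0-f^*\|_n^2\le p/2$.

With probability tending to one, uniformly in the admissible $q$, the event $\mathcal E$ occurs together with

$$W\ge q/4,\qquad\xi^2+1/n\le p/2.$$

The first inequality follows from (22) and the law of large numbers over the near points. The second follows from $\mathbb E\xi^2\le2/n$ and Markov's inequality.

Write $f_n=\theta+\hat\alpha\varphi+\sqrt{1-\hat\alpha^2}\,\hat z$ on the support. On this event, Lemma D.1 gives

$$\hat\alpha^2q/4\le2\big(1-\sqrt{1-\hat\alpha^2}\big)W\le3p=q/16.$$

So $|\hat\alpha|\le1/2$. The two values of $\theta+(\hat\alpha-1)\varphi$ then differ by at least $(\sqrt3-1)/4>1/6$. Its squared norm is therefore at least $p/144$, both in sample and out of sample.

The remaining term of $f_n-f^*$ has norm at most $n^{-1/2}$, which is less than $\sqrt p/24$ for large $n$. Both squared errors are thus at least $p/576$. This proves (ii) and completes the proof of Theorem 3.3. ∎
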